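# A SHORT PROOF OF THE MINIMAX LOWER BOUND IN THE SPEKTOR-LORD-WILLIS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szkutnik's lower bound $n^{-2a/(2a+3)}$ for the minimax risk in the Spektor-Lord-Willis problem, over Sobolev-type ellipsoids of smoothness $a>1/2$ and any positive radius, is given a short, self-contained proof that rests on the Cauchy-Schwarz inequality and on the ratio of the volumes of two balls.

**Keywords:** stereology, Poisson inverse problem, minimax lower bound, volume ratio.

**Mathematics Subject Classification:** 62G05, 62C20.

## 1. INTRODUCTION

Let $d\mu(x)=x\,dx$ and $d\lambda(y)=y\,dy$ on $[0,1]$. A function $f\in L^2([0,1],\mu)$ is to be recovered from a Poisson process on $[0,1]$ whose intensity with respect to $\lambda$ is $nKf$, where $n\ge1$ is known and

$$(Kf)(y)=2\int_y^1 f(x)\,d\mu(x).\tag{1.1}$$

This is the statistical form given in [4] and [8] to the problem of Spektor ([7]) and of Lord and Willis ([5]), in which the radii of spheres hidden in a medium are studied through the chords that the spheres cut from a line. Put

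$$\phi_\nu(x)=2\sin\frac{(2\nu+1)\pi x^2}{2},\qquad \psi_\nu(y)=2\cos\frac{(2\nu+1)\pi y^2}{2},\qquad b_\nu=\frac{2}{\pi(2\nu+1)}$$

for $\nu=0,1,\dots$. These form the singular system of $K$ (see [4]), but only the following elementary part of that fact is needed.

**Proposition 1.1.** *The functions $\phi_\nu$ are orthonormal in $L^2([0,1],\mu)$, and $K\phi_\nu=b_\nu\psi_\nu$.*

*Proof.* The substitution $t=x^2$ turns $\int\phi_\nu\phi_j\,d\mu$ into $\int_0^1[\cos((\nu-j)\pi t)-\cos((\nu+j+1)\pi t)]\,dt=\delta_{\nu j}$, and $(K\phi_\nu)(y)$ into $\int_{y^2}^1 2\sin[(2\nu+1)\pi t/2]\,dt=b_\nu\psi_\nu(y)$. $\square$

For $a>1/2$ and $C>0$, the parameter set is the ellipsoid

$$\mathcal F_{a,C}=\Big\{\sum_{\nu=0}^\infty c_\nu\phi_\nu:\ c_0=1,\ \sum_{\nu=1}^\infty(2\nu+1)^{2a}c_\nu^2\le C^2\Big\}.$$

The law $P_f$ of the data exists only when $Kf\ge0$, and statements about risks refer to such $f$. An estimator $\tilde f_n$ is judged by

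$$M(\tilde f_n,f)=E_f\|\tilde f_n-f\|^2,$$

with the norm taken in $L^2([0,1],\mu)$.

Dudek and Szkutnik ([4]) constructed a spectral estimator with risk of order at most $n^{-2a/(2a+3)}$ on $\mathcal F_{a,C}$. The lower bounds in [4] and [8] missed this rate by logarithmic factors, and Szkutnik ([9]) closed the gap. Rate minimax kernel estimators over restricted Sobolev classes were obtained later in [2]. The proof in [9] uses the Assouad Lemma, the Hellinger affinity of Poisson processes, and estimates from [4] that control division by $\psi_0$, a function that vanishes at $y=1$. This note proves the theorem of [9] without any of these tools. The upper bound is not revisited.

## 2. THE RESULT

The only fact needed about Poisson processes is a standard second moment bound, whose proof is included for completeness.

**Lemma 2.1.** *Let $\Lambda$ be a finite measure on $[0,1]$ and $u$ a measurable function with $|u|\le1$. If $Q$ and $P$ are the laws of the Poisson processes with intensity measures $d\Lambda$ and $(1+u)\,d\Lambda$, respectively, then, for every event $A$,*

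$$P(A)^2\le Q(A)\exp\Big(\int u^2\,d\Lambda\Big).$$

*Proof.* Under $Q$, the number of points is Poisson distributed and, given their number, the points $Y_i$ are i.i.d. Thus a function $F$ of the configuration has mean

$$E_QF=e^{-\Lambda([0,1])}\sum_{j\ge0}\frac1{j!}\int F(y_1,\dots,y_j)\,d\Lambda^{\otimes j}.$$

Comparison with the same formula for $P$ shows that $L=dP/dQ=e^{-\int u\,d\Lambda}\prod_i(1+u(Y_i))$. Taking $F=L^2$ and summing the series gives

$$E_QL^2=\exp\Big(\int[-1-2u+(1+u)^2]\,d\Lambda\Big)=\exp\Big(\int u^2\,d\Lambda\Big).$$

Now apply the Cauchy-Schwarz inequality to $P(A)=E_Q[L\mathbf 1_A]$. $\square$

Any value of an estimator is close to only an exponentially small fraction of an $m$-dimensional ball. It is therefore enough to find a ball in $\mathcal F_{a,C}$ on which the exponential factor in Lemma 2.1 is too small to make up for this.

**Theorem 2.2** (Szkutnik [9])**.** *For every $a>1/2$ and $C>0$ there is a constant $c=c(a,C)>0$ such that, for all $n\ge1$,*

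$$\inf_{\tilde f_n}\ \sup_{f\in\mathcal F_{a,C}}M(\tilde f_n,f)\ge c\,n^{-2a/(2a+3)}.$$

*The infimum is over all estimators with values in $L^2([0,1],\mu)$. In particular, the bound holds for the class $\mathcal T=\{\tilde f_n: E_f\|\tilde f_n\|^2<\infty,\ f\in\mathcal F_{a,C}\}$ considered in [9].*

*Proof.* Let $g_0=K\phi_0=b_0\psi_0$, so that $0\le g_0\le4/\pi$. For $k\ge1$, put

$$h_k=(4k-1)\phi_{2k-1}+(4k+1)\phi_{2k},\qquad e_k(y)=2\cos(2k\pi y^2).$$

The $h_k$ are orthogonal, with $\|h_k\|\ge4k$, and the $e_k$ are orthonormal in $L^2([0,1],\lambda)$ (substitute $t=y^2$). By Proposition 1.1 and the formula for a sum of two cosines,

$$Kh_k=b_0(\psi_{2k-1}+\psi_{2k})=g_0e_k.\tag{2.1}$$

Fix $0<\varepsilon\le\min\{1,9^{-a}C\}$ and an integer $m$ with $n^{1/(2a+3)}\le m\le2n^{1/(2a+3)}$. Let $B$ be the ball with centre $0$ and radius $r=\varepsilon m^{-a}$ in the $m$-dimensional space $V=\operatorname{span}\{h_{m+1},\dots,h_{2m}\}$. Elements of $V$ involve only those $\phi_\nu$ with $1<2\nu+1\le9m$, and $(9m)^ar\le C$. Hence $\phi_0+B\subset\mathcal F_{a,C}$.

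If $h=\sum\theta_kh_k\in B$, then $\sum\theta_k^2\le r^2/(16m^2)$, and (2.1) gives $K(\phi_0+h)=g_0(1+u)$ with $u=\sum\theta_ke_k$. Moreover,

$$|u|\le2\sum|\theta_k|\le\frac{r}{2\sqrt m}\le\frac{\varepsilon}{2m},\qquad n\int u^2g_0\,d\lambda\le2n\sum\theta_k^2\le\frac{n}{8m^{2a+2}}\le\frac m8.\tag{2.2}$$

Thus $K(\phi_0+h)\ge0$. Since $e^{1/8}<2$, Lemma 2.1 with $d\Lambda=ng_0\,d\lambda$ yields

$$P_{\phi_0+h}(A)^2\le2^mP_{\phi_0}(A)\quad\text{for all }h\in B\text{ and all events }A.\tag{2.3}$$

Given an estimator $\tilde f_n$, consider the events $A_h=\{\|\tilde f_n-\phi_0-h\|\le r/8\}$. For fixed data, every $h\in B$ for which $A_h$ occurs lies within distance $r/8$ of the orthogonal projection of $\tilde f_n-\phi_0$ onto $V$. These $h$ therefore occupy at most the fraction $8^{-m}$ of the volume of $B$. By Fubini's theorem, the average of $P_{\phi_0}(A_h)$ over $B$ is at most $8^{-m}$, so $P_{\phi_0}(A_h)\le8^{-m}$ for some $h\in B$. For this $h$, (2.3) gives $P_{\phi_0+h}(A_h)\le2^{-m}\le1/2$, and

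$$M(\tilde f_n,\phi_0+h)\ge\frac12\Big(\frac r8\Big)^2\ge\frac{\varepsilon^2}{128\cdot4^a}\,n^{-2a/(2a+3)}.\qquad\square$$

The idea of pairing adjacent singular functions and the cosine identity in (2.1) come from [9]. There the two functions have equal weights, so that

$$K(\phi_k+\phi_{k+1})=b_k(\psi_k+\psi_{k+1})+(b_{k+1}-b_k)\psi_{k+1}.$$

The last term leads to a three-term expansion of the squared Hellinger distance and calls for the estimate $\int\psi_{k+1}^2/\psi_0\,d\lambda\asymp\log(2k+3)$ from [4]. With weights proportional to $1/b_\nu$ that term is absent. The relative perturbations $e_k$ of the intensity are then exactly orthonormal, and all the analysis reduces to (2.2).

The volume argument replaces both the Assouad Lemma and the reduction to estimating a binary sequence, and it compares each law only with $P_{\phi_0}$. As a general method it is known. Volume ratios are combined with Fano's inequality by Ma and Wu ([6]) and by Duchi and Wainwright ([3]), and the last paragraph of the proof is a direct version of the chi-square bound of Chen, Guntuboyina and Zhang ([1]). Here it gives more than a bound on the mean: for every estimator, the error at some $f\in\mathcal F_{a,C}$ exceeds $r/8\asymp n^{-a/(2a+3)}$ with probability at least $1-2^{-m}$. This is a strong converse in the sense of [10].

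**Remark 2.3.** The definition of $\mathcal F_{a,C}$ does not require $f\ge0$, but the theorem remains true, with a smaller $c$, under this physically natural restriction. In the proof, take $m$ even and require also $\varepsilon\le1/17$. Replace $V$ by its subspace spanned by $h_k-h_{k+1}$, $k\in I=\{m+1,m+3,\dots,2m-1\}$, and replace $r/8$ by $r/64$. The volume fraction is again at most $64^{-m/2}=8^{-m}$, so only the sign of $f=\phi_0+h$ has to be checked.

Regard all functions as functions of $t=x^2$ (or $t=y^2$), with primes denoting derivatives in $t$. Then

$$u=4\sum_{k\in I}\theta_k\sin(\pi t)\sin((2k+1)\pi t),$$

where $\sum_{k\in I}|\theta_k|\le\varepsilon/(8m)$, by (2.2) and because $\theta_{k+1}=-\theta_k$ for $k\in I$. On $[0,1]$ one has $|\sin(j\pi t)|\le j\sin(\pi t)\le j\phi_0$ for all integers $j\ge1$, whence

$$|u'|\le8\pi\phi_0\sum_{k\in I}(2k+1)|\theta_k|\le4\pi\varepsilon\,\phi_0.$$

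By (1.1), $f=-(Kf)'=\phi_0(1+u)-g_0u'\ge(1-17\varepsilon)\phi_0\ge0$.
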